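# When Certainty Equivalent Constraints Can Describe Their Own Split Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the convex hull of a split disjunction on a set defined by certainty equivalent constraints can be described by linear constraints and certainty equivalent constraints with the same generator $v$, when auxiliary variables are allowed. If the risk tolerance $v'/v''$ has no nonconstant affine piece and both sides of the split are compact, an exact description exists if and only if the difference of their support functions is piecewise linear. For the epigraph of a log-exponential function of $n+1$ variables with at least $n+2$ scenarios in general position, every $\varepsilon$-approximate description has size $\Omega(n\log(1/\varepsilon))$ as $\varepsilon\to0$. For splits in which one side is a point, we determine the generators that never improve on linear inequalities, up to a constant factor in size and an arbitrarily small power of $\varepsilon$ in accuracy. They are exactly those whose risk tolerance has elasticity bounded away from one. For some such generator, one split of a three-dimensional set requires size $\varepsilon^{-1/10}$ for arbitrarily small $\varepsilon$.

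**Keywords:** Mixed-integer nonlinear programming; quasi-arithmetic mean; split cuts; extended formulations; polyhedral approximation

## 1 Introduction: Problem Formulation and Main Results

Vinel and Krokhmal (2017) study mixed-integer programs whose nonlinear constraints require an affine image of the variables to lie in a *$V$-set*

$$V^{(m+1)}=\Big\{w\in\mathbb R_+^{m+1}\ \Big|\ w_0\ge M(w_1,\dots,w_m):=v^{-1}\Big(\sum_{j=1}^m p_jv(w_j)\Big)\Big\}.\tag{1}$$

We assume throughout that the weights $p_j$ are positive and sum to one. We also assume that the generator $v:[0,\infty)\to[0,\infty)$ is *admissible*, meaning that

(i) $v$ is continuous and $v(0)=0$,

(ii) $v$ is strictly increasing, convex and not linear,

(iii) $M$ is convex for every $m$ and every choice of weights.

By Páles and Pasteczka (2021, Theorem 3.1), under (i) and (ii), property (iii) holds if and only if $v\in C^2(0,\infty)$, $v',v''>0$, and the *risk tolerance* $\tau=v'/v''$ is concave. Being positive and concave on $(0,\infty)$, $\tau$ is nondecreasing. Its largest elasticity

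$$\kappa=\sup_{t>0}\ t\,\tau'(t)/\tau(t)$$

lies in $[0,1]$, where $\tau'$ denotes the right derivative. Powers $t^p$ with $p>1$ have $\kappa=1$. The log-exponential generator $e^t-1$ has $\tau\equiv1$ and $\kappa=0$.

A *$v$-formulation* is a finite system of linear equations, linear inequalities and constraints $A_iz+b_i\in V^{(m_i+1)}$. These constraints share the generator $v$, but their weights and coefficients are arbitrary. The *size* of the formulation is the number of linear inequalities plus $\sum_i m_i$. It *represents* the projection of its feasible set onto a chosen group of variables.

Two sets are *$\varepsilon$-close* if every point of either is within Euclidean distance $\varepsilon$ of a point of the other. We write $\sigma_v(S,\varepsilon)$ for the least size of a $v$-formulation of a set $\varepsilon$-close to $S$. The quantity $\sigma_{\rm lin}(S,\varepsilon)$ is defined likewise with linear constraints only.

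Our question is when the convex hull of a split disjunction on such a set has a $v$-formulation, and how large an approximate one must be. Section 2 explains where the question comes from. Sections 3 and 4 treat exact and approximate descriptions, and each opens with a review of earlier work.

There are three contributions. Theorem 3.2 characterizes the splits with compact sides whose hulls are representable, provided that $\tau$ has no nonconstant affine piece. Theorem 4.2 gives a logarithmic lower bound for the log-exponential generator, which under mild conditions on the data applies to every split of a log-exponential epigraph that cuts anything off. Theorem 4.5 concerns splits with a one-point side. It shows that their approximate $v$-formulations can always be converted into comparable linear ones if and only if $\kappa<1$.

## 2 Disjunctive Cut Motivation

Let $K\subset\mathbb R\times\mathbb R^k$ be a closed convex set with coordinates $(s,y)$, and consider the disjunction $s\le0\ \vee\ s\ge1$. Suppose that its *sides* $K_\ell=\{y\mid(\ell,y)\in K\}$, $\ell=0,1$, are nonempty. Outside the strip $0\le s\le1$ the convex hull of the disjunction agrees with $K$. Inside the strip it equals

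$$C(K_0,K_1)=\{(s,y)\mid 0\le s\le1,\ y\in(1-s)K_0+sK_1\},$$

which we call the *split hull*.

Let $h_\ell(\xi)=\sup_{y\in K_\ell}\xi^\top y$, and put $g=h_1-h_0$ where both are finite. The inequalities

$$\psi_\xi(s,y):=h_0(\xi)+s\,g(\xi)-\xi^\top y\ \ge\ 0\tag{2}$$

are valid for the split hull. If the sides are compact, they describe it within the strip. The linear disjunctive cuts of Vinel and Krokhmal (2017, Section 4.3) are of this form.

Those authors would prefer a nonlinear cut of the type already present in the problem. They note that the hull has segments on its boundary, which a nonconic constraint generally lacks, and conclude informally that no such closed form exists in general.

This argument does not cover auxiliary variables or approximation, although their branch-and-bound method uses both. Segments are also not an obstruction in themselves. For example, the function

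$$\ln\cosh(2s-1)+\ln\cosh y\tag{3}$$

is log-exponential with four scenarios. Its epigraph has equal sides, so its split hull is a representable cylinder. We will see that the obstruction is the *rotation* of the segments, which is measured by the curvature of $g$.

## 3 Exact Descriptions

### 3.1 Existing Approaches

A split hull can be written using the perspectives of the original constraints (Ceria and Soares, 1999; Stubbs and Mehrotra, 1999). This preserves conic constraints but changes the type of nonconic ones. Closed forms are known for second-order cones and other structured sets (Andersen and Jensen, 2013; Kılınç-Karzan and Yıldız, 2015; Modaresi et al., 2016).

Vielma (2019) builds formulations of unions from pieces that are nearly homothetic, and the sufficiency part of Theorem 3.2 is close to that idea. Facial structure was used to exclude conic lifts by Fawzi (2019) and Saunderson (2020). Their invariants depend on how faces meet. Ours records the directions of faces, and so distinguishes a cylinder from a truncated cone.

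### 3.2 Flat Directions and the Representability Criterion

For a convex set $S$ and a point $x\in S$, define the linear subspace

$$L_S(x)=\{d\mid x\pm\theta d\in S\text{ for some }\theta>0\}.$$

We say that $S$ has *finite type* if $L_S(x)$ takes only finitely many values. We call $v$ *nowhere conic* if there is no interval on which $\tau$ is affine and nonconstant. The generator $e^t-1$ is nowhere conic. So is every admissible generator that is real analytic on $(0,\infty)$ and is not a shifted power.

**Lemma 3.1.** *If $v$ is nowhere conic, then every set with a $v$-formulation has finite type.*

*Proof.* Half-spaces and affine subspaces have finite type, and the property is preserved by affine preimages and finite intersections.

It is also preserved by a projection $\pi$. Let $z$ be a relative interior point of $Q\cap\pi^{-1}(x)$. We claim that $L_{\pi Q}(x)=\pi L_Q(z)$, where the inclusion $\supseteq$ is clear. If $x\pm\theta d=\pi z^\pm$ with $z^\pm\in Q$, then $z=(1-\lambda)z'+\lambda(z^++z^-)/2$ for some $z'\in Q$ and $\lambda\in(0,1]$. Hence $z\pm\lambda(z^+-z^-)/2\in Q$, which proves the claim.

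It remains to treat a $V$-set. If $w_0>M$, then $L_V(w)$ is a coordinate subspace. Suppose that $w_0=M$ and $0\ne d\in L_V(w)$. Then $d_j=0$ whenever $w_j=0$, so $w\ne0$ and $w_0>0$. By convexity, the equality $v(w_0)=\sum p_jv(w_j)$ persists along a segment through $w$ in direction $d$. Differentiating once and twice gives

$$v'(w_0)d_0={\sum}'p_jv'(w_j)d_j,\qquad v''(w_0)d_0^2={\sum}'p_jv''(w_j)d_j^2,$$

where $\sum'$ runs over the indices $j\ge1$ with $w_j>0$. In particular $d_0\neq0$.

Define $\chi$ by $\chi(v(t))=v'(t)\tau(t)$ and $\chi(0)=\chi(0+)\ge0$. Its right derivative at $v(t)$ is $1+\tau'(t)$, so $\chi$ is concave. The Cauchy–Schwarz and Jensen inequalities give

$$\chi(v(w_0))\le{\sum}'p_j\chi(v(w_j))\le\sum_{j=1}^m p_j\chi(v(w_j))\le\chi(v(w_0)).$$

All three inequalities are therefore equalities.

The third equality shows that $\tau$ is affine, hence constant, between $\min_jw_j$ and $\max_jw_j$. If some $w_j$ were zero, $\tau$ would be a positive constant near $0$. This would give $v'(0+)>0$ and $\chi(0)>0$, contradicting the second equality.

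The first equality gives $d_j=c\,\tau(w_j)$ for $j\ge1$ and some $c$. The formula for $v'(w_0)d_0$ then gives $d_0=c\,\tau(w_0)$. Thus $L_V(w)$ is either $\{0\}$ or the line spanned by $(1,\dots,1)$. ∎

Call $g$ *piecewise linear* if there is a finite set $D$ such that $g(\xi)\in\{\xi^\top d\mid d\in D\}$ for every $\xi$.

**Theorem 3.2.** *Let $v$ be nowhere conic, and let $K_0,K_1$ be nonempty compact sets with $v$-formulations. Then $C(K_0,K_1)$ has a $v$-formulation if and only if $g=h_1-h_0$ is piecewise linear.*

*Proof.* Suppose that $C=C(K_0,K_1)$ has a $v$-formulation. By Lemma 3.1 there are finitely many subspaces $L_C(x)$. In each of them that contains a vector of the form $(1,d)$, fix one such vector.

Given $\xi$, let $y_\ell$ maximize $\xi^\top y$ on $K_\ell$, and let $x$ be the midpoint of $(0,y_0)$ and $(1,y_1)$. Then $(1,y_1-y_0)\in L_C(x)$, so a vector $(1,d)$ was fixed in this subspace. The function $\psi_\xi$ is nonnegative on $C$ and zero at $x$, so its linear part vanishes on $L_C(x)$. Hence $g(\xi)=\xi^\top d$.

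Conversely, let $g$ be piecewise linear. The hyperplanes $\xi^\top(d-d')=0$, for distinct $d,d'\in D$, divide $\mathbb R^k$ into full-dimensional closed polyhedral cones $\Gamma_i$. By continuity, $g$ agrees on each $\Gamma_i$ with a single function $\xi^\top d_i$. The inequalities (2) with $\xi\in\Gamma_i$ are then equivalent to

$$y-sd_i\in K_0+\Gamma_i^\circ,$$

where $\Gamma_i^\circ$ is the polar cone. Each of these finitely many conditions has a $v$-formulation. Together with $0\le s\le1$ they describe $C$. ∎

The assumption on $v$ cannot be weakened. If $\tau$ is affine and nonconstant near $t$, then near $(t,t,t)$ the set $V^{(3)}$ coincides with a $p$-order cone, $p>1$, with some apex $(-c,-c,-c)$. Let $K_0$ be the part of $\{M\le t\}$ in a small square centered at $(t,t)$. Let $K_1$ be its image under the homothety with center $(-c,-c)$ and ratio $1+\zeta$, for small $\zeta>0$. The split hull is then given by one $V$-constraint and linear inequalities. However, $g$ is $\zeta$ times the support function of $K_0+(c,c)$, which is not a polygon.

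## 4 Approximate Descriptions

### 4.1 Existing Bounds

Ben-Tal and Nemirovski (2001) proved that lifted polyhedral approximations of the $k$-dimensional second-order cone have optimal size $\Theta(k\log(1/\varepsilon))$. Their lower bound counts the possible sets of active inequalities. That count does not apply directly here, because a single $V$-constraint has infinitely many faces. In Section 4.2 we count instead the sets of constraints along which a lifted segment moves appreciably.

Splits with a one-point side model on/off decisions, and their hulls underlie perspective reformulations (Frangioni and Gentile, 2006; Günlük and Linderoth, 2010). For these splits and $\kappa<1$, Section 4.3 transfers lower bounds for linear formulations to $v$-formulations. We apply this to a counting bound of Averkov et al. (2018), which develops an argument of Rothvoß (2013).

### 4.2 Log-Exponential Constraints

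The following lemma says that a chord that is long in some coordinate leaves room, in that coordinate, around its midpoint. Its proof is in the appendix.

**Lemma 4.1.** *Let $G$ be either $[0,\infty)$ or $\{(u,y)\mid y\ge e^u\}$, and let $X\subset G$ be nonempty, compact and convex. There are pairs $(e_i,\ell_i)$ of a vector and a linear functional, one pair in the first case and two in the second, such that*

*(a) $d=\sum_i\ell_i(d)e_i$ and $|\ell_i(d)|\le1$ for all $d\in X-X$;*

*(b) $\frac12(a+b)\pm\frac1{16}\ell_i(b-a)^2e_i\in G$ for all $a,b\in X$;*

*(c) for each $i$, some $x_i\in X$ satisfies $x_i\pm\frac1{16}e_i\in G$.*

**Theorem 4.2.** *Let $v(t)=e^t-1$, and let $K_0,K_1$ be nonempty closed convex sets. Suppose that near some $\xi_0$ the functions $h_0,h_1$ are finite and $g$ is $C^2$, and that $\nabla^2g(\xi_0)$ has rank $\rho\ge1$. Then, for all sufficiently small $\varepsilon$,*

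$$\sigma_v\big(C(K_0,K_1),\varepsilon\big)\ \ge\ \frac{\rho}{60}\log_2\frac1\varepsilon .$$

*Proof.* Constants in this proof depend only on $K_0$, $K_1$ and $\xi_0$.

The Hessian is definite on a subspace $W$ of dimension at least $\rho/2$. By homogeneity, $g(\xi')=\xi'^\top\nabla g(\xi')$. Taylor's formula therefore gives

$$|g(\xi)-\xi^\top\nabla g(\xi')|\ge c_1\|\xi-\xi'\|^2\tag{4}$$

on a small closed ball around $\xi_0$ in $\xi_0+W$. Choose an $\varepsilon^{1/7}$-separated subset $\Xi$ of this ball with $|\Xi|\ge c_2\varepsilon^{-\rho/14}$.

For $\xi\in\Xi$, pick $y_0(\xi)\in\partial h_0(\xi)$ and put $y_1(\xi)=y_0(\xi)+\nabla g(\xi)\in\partial h_1(\xi)$. These points maximize $\xi^\top y$ on $K_0$ and $K_1$, respectively, and are uniformly bounded.

Take a formulation of size $r$ of a set $\varepsilon$-close to the split hull. We may assume that $r\le\rho\log_2(1/\varepsilon)$. As in Vinel and Krokhmal (2017, Section 5.2), rewrite each $V$-constraint as

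$$e^{w_j-w_0}\le\zeta_j,\qquad w_j\ge0,\qquad \sum_jp_j\zeta_j\le1.$$

The feasible set $Q$ now consists of the points $z$ of an affine subspace with $\mathcal Az\in\mathcal G$. Here $\mathcal A$ is affine and $\mathcal G$ is a product of sets as in Lemma 4.1. Let $\pi$ be the projection onto $(s,y)$.

For $\xi\in\Xi$, choose $a_\xi,b_\xi\in Q$ whose projections are within $\varepsilon$ of $(0,y_0(\xi))$ and $(1,y_1(\xi))$. Let $Z$ be the convex hull of all these points. Apply Lemma 4.1 to the image of $Z$ in each factor of $\mathcal G$. This gives $N\le4r$ pairs $(e_i,\ell_i)$, which we regard as defined on the product space. Averaging preimages of the points $x_i$ gives $\bar z\in Z$ with

$$\mathcal A\bar z\pm e_i/(16N)\in\mathcal G\quad\text{for all }i.\tag{5}$$

Put $\eta=\varepsilon^{1/3}$, $\theta=\eta^2/64$ and $\lambda=32N\theta\eta$, so that $\lambda\le1/2$ for small $\varepsilon$. Define

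$$I(\xi)=\{i\mid|\ell_i(\mathcal Ab_\xi-\mathcal Aa_\xi)|>\eta\}.$$

Suppose that $I(\xi)=I(\xi')=I$. We claim that both points

$$z^\pm=(1-\lambda)\frac{a_\xi+b_\xi}2+\lambda\bar z\pm\theta(b_{\xi'}-a_{\xi'})$$

belong to $Q$. They satisfy the linear equations. With $\beta_i=\ell_i(\mathcal Ab_{\xi'}-\mathcal Aa_{\xi'})$, property (a) gives

$$\mathcal Az^\pm=(1-\lambda)\Big[\mathcal A\frac{a_\xi+b_\xi}2\pm\frac\theta{1-\lambda}\sum_{i\in I}\beta_ie_i\Big]+\lambda\Big[\mathcal A\bar z\pm\frac\theta\lambda\sum_{i\notin I}\beta_ie_i\Big].$$

The coefficients of the $e_i$ have absolute value at most $\eta^2/32$ in the first bracket and at most $1/(32N)$ in the second. Each factor of $\mathcal G$ involves at most two indices. Hence both brackets lie in $\mathcal G$, by (b), (5) and convexity. This proves the claim.

Now evaluate $\psi_\xi\circ\pi$. It is at least $-O(\varepsilon)$ at $z^\pm$, at most $O(\varepsilon)$ at $(a_\xi+b_\xi)/2$, and $O(1)$ at $\bar z$. Its linear part takes the value $g(\xi)-\xi^\top\nabla g(\xi')+O(\varepsilon)$ on $b_{\xi'}-a_{\xi'}$. Therefore

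$$|g(\xi)-\xi^\top\nabla g(\xi')|=O\big((\varepsilon+\lambda)/\theta\big)=O\big(\varepsilon^{1/3}\log(1/\varepsilon)\big)=o(\varepsilon^{2/7}).$$

By (4), $\xi=\xi'$ when $\varepsilon$ is small. Thus $I$ is injective on $\Xi$, and $2^{4r}\ge c_2\varepsilon^{-\rho/14}$. This gives $r\ge\frac\rho{56}\log_2(1/\varepsilon)-O(1)$. ∎

For a single log-exponential constraint, the hypothesis can be read off from the data.

**Corollary 4.3.** *Let $v(t)=e^t-1$ and $n\ge1$. Let $C$ be the split hull of the epigraph of*

$$F(s,y)=\ln\sum_{j=1}^mp_j\exp(\alpha_js+a_j^\top y+b_j),$$

*where $a_1,\dots,a_m$ are distinct and affinely span $\mathbb R^n$.*

*(i) If $\alpha_j+a_j^\top d$ is independent of $j$ for some $d$, then the split cuts off no point of the epigraph.*

*(ii) Otherwise $C$ has no $v$-formulation, and $\sigma_v(C,\varepsilon)\ge\frac1{60}\log_2(1/\varepsilon)$ for small $\varepsilon$.*

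*(iii) Suppose that $m\ge n+2$, that any $n+1$ of the $a_j$ are affinely independent, and that any $n+2$ of the $(\alpha_j,a_j)$ are affinely independent. Then $\sigma_v(C,\varepsilon)\ge\frac n{60}\log_2(1/\varepsilon)$ for small $\varepsilon$.*

The proof is in the appendix. In portfolio terms, case (i) means that the asset being split is replicated by cash and the other assets. Example (3) shows that distinctness of the $a_j$ is needed. The lower bounds survive truncation of the epigraph to a sufficiently large box, since this does not change $h_0$ or $h_1$ near $\xi_0$.

### 4.3 Splits with a One-Point Side

We return to general generators. The function

$$E(w,t)=\frac{v(w)-v(t)}{v'(t)}$$

is convex on $(0,\infty)^2$; see inequality (3.3) of Páles and Pasteczka (2021). This criterion goes back to Losonczi (1971). By the definition of $\kappa$,

$$\tau(\lambda t)\ge\lambda^\kappa\tau(t)\qquad(0<\lambda\le1).\tag{6}$$

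Suppose that $\kappa<1$. Then $(\ln v')'=1/\tau$ is integrable at $0$, so $v'(0)>0$ and $E$ is continuous and convex on $[0,\infty)^2$. Put

$$\mathcal E=\{(w,t,\zeta)\mid w,t\ge0,\ \zeta\ge E(w,t)\}.$$

Membership in (1) is equivalent to the existence of $\zeta_1,\dots,\zeta_m$ with

$$(w_j,w_0,\zeta_j)\in\mathcal E\quad(j=1,\dots,m),\qquad\sum_jp_j\zeta_j\le0.\tag{7}$$

The next lemma is the main step. It says that any compact convex part of $\mathcal E$, once contracted toward one of its points, nearly fits in a polytope inside $\mathcal E$ with few vertices. It is proved in the appendix.

**Lemma 4.4.** *Let $\kappa<1$, let $\lambda>0$ satisfy $\mu:=\lambda^{1-\kappa}/(1-\kappa)\le1/2$, and let $J\ge1$ be an integer. For every compact convex $X\subset\mathcal E$ and every $o\in X$, there is a polytope $P\subset\mathcal E$ with at most $21J^2$ vertices such that*

$$o+\lambda^2(X-o)\subset P+6\mu^J(X-X).$$

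**Theorem 4.5.** *Let $v$ be admissible.*

*(i) Suppose that $\kappa<1$. For every nonempty compact convex $B\subset\mathbb R^k$ and every $\delta\in(0,1)$, there is $c>0$ such that, for all small $\varepsilon$,*

$$c\,\sigma_{\rm lin}(B,\varepsilon^{1-\delta})\ \le\ \sigma_v\big(C(\{0\},B),\varepsilon\big)\ \le\ \sigma_{\rm lin}(B,\varepsilon)+2.$$

*(ii) Suppose that $\kappa=1$. There is a compact convex $B\subset\mathbb R^2$ with $\sigma_v(C(\{0\},B),\varepsilon)\le7$ for all $\varepsilon>0$, although $\sigma_{\rm lin}(B,\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*Proof.* (i) For the upper bound, take a linear formulation approximating $B$, multiply its right-hand sides by $s$, and add $0\le s\le1$. The represented set is bounded, so $s=0$ forces $y=0$.

For the lower bound, we may assume that $B$ lies in the unit ball. Rescaling changes distances by a bounded factor, which is absorbed by decreasing $\delta$. Let $\varepsilon<1/2$, $r=\sigma_v(C(\{0\},B),\varepsilon)$ and $R\ge(2/(1-\kappa))^{4/(1-\kappa)}$. We prove that

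$$\sigma_{\rm lin}(B,13R\varepsilon)\le30\,rJ^2,\qquad J=\Big\lceil\frac{4\ln(72r/\varepsilon)}{(1-\kappa)\ln R}\Big\rceil.\tag{8}$$

This suffices. Indeed, an $\varepsilon$-net of $B$ gives $r\le(3/\varepsilon)^k+2$, so $J$ stays bounded when $R=\varepsilon^{-\delta}/13$.

Take $\lambda=R^{-1/2}$ in Lemma 4.4. Then $\mu\le R^{-(1-\kappa)/4}\le1/2$ and $\mu^J\le\varepsilon/(72r)$.

Rewrite an optimal formulation using (7). Its feasible set $Q$ is given by equations, at most $r$ linear inequalities, and at most $r$ constraints $\mathcal A_iz\in\mathcal E$. Let $\{y_j\}$ be a finite $\varepsilon$-net of $B$. Choose $o,z_j\in Q$ whose projections are within $\varepsilon$ of $0$ and $(1,y_j)$, respectively. Put $Z=\operatorname{conv}\{o,z_1,z_2,\dots\}$ and $X_i=\mathcal A_iZ$.

We use two standard facts about a compact convex set $X\subset\mathbb R^3$. Its centroid $x$ satisfies $x+\frac14(X-X)\subset X$. There is also a centrally symmetric parallelepiped $T$ with $X-X\subset T\subset3(X-X)$. Let $T_i$ be such a parallelepiped for $X_i$. Averaging preimages of the centroids gives $\bar z\in Z$ with

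$$\mathcal A_i\bar z+\tfrac1{4r}(X_i-X_i)\subset X_i\quad\text{for all }i.$$

Let $P_i$ be the polytope of Lemma 4.4 for $X_i$ and $\mathcal A_io$. Define $Q'$ by replacing each nonlinear constraint with

$$\mathcal A_iz\in P_i+6\mu^JT_i.$$

With auxiliary variables, each replacement takes at most $21J^2+6$ linear inequalities. By Lemma 4.4,

$$o+(Z-o)/R\subset Q'.\tag{9}$$

Since $18\mu^J/\varepsilon\le1/(4r)$, every $z\in Q'$ satisfies

$$\mathcal A_i\big((1-\varepsilon)z+\varepsilon\bar z\big)\in(1-\varepsilon)P_i+\varepsilon X_i\subset\mathcal E.$$

The linear constraints hold at this point by convexity, so

$$(1-\varepsilon)Q'+\varepsilon\bar z\subset Q.\tag{10}$$

The set $B'=\{Ry\mid(s,y)\in\pi Q',\ |s-1/R|\le\varepsilon\}$ has a linear formulation of size at most $27rJ^2+r+2\le30rJ^2$. By (9), every point of $B$ is within $2R\varepsilon$ of $B'$.

Conversely, let $Ry\in B'$ arise from $(s,y)\in\pi Q'$. By (10) and $\|\pi\bar z\|\le2$, the point $(s,y)$ is within $6\varepsilon$ of a point $(s',s'y')$ with $y'\in B$. Then $|s'-1/R|\le7\varepsilon$, and so $\|Ry-y'\|\le13R\varepsilon$. This proves (8).

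(ii) Let $B=\{(y,z)\mid|y|\le1,\ y^2\le z\le2\}$. A polygon with a linear formulation of size $r$ has at most $2^r$ vertices. Since $B$ is not a polygon, $\sigma_{\rm lin}(B,\varepsilon)\to\infty$.

Given $\gamma>0$, choose $T>0$ with $T\tau'(T)\ge(1-\gamma)\tau(T)$. Concavity gives $s\le\tau(Ts)/\tau(T)\le s+\gamma$ for $0<s\le1$. For $0<\varepsilon<1$, $0<\theta\le T$ and equal weights, consider the formulation of size $7$

$$\tfrac\varepsilon4\le s\le1,\quad|y|\le s,\quad z\le2s,\quad\Big(Ts+\frac{\theta^2z}{2\tau(T)},\ Ts+\theta y,\ Ts-\theta y\Big)\in V^{(3)}.$$

Since $v\in C^2(0,\infty)$,

$$M(t+\theta y,t-\theta y)=t+\frac{\theta^2y^2}{2\tau(t)}+o(\theta^2),$$

uniformly for $t\in[T\varepsilon/4,T]$ and $|y|\le1$. Take $\gamma$ small and then $\theta$ small. The $V$-constraint then reads $z\ge f(s,y)$ with $|f(s,y)-y^2/s|\le\varepsilon/4$. The represented set is thus $\varepsilon/4$-close to the part of $C(\{0\},B)$ with $s\ge\varepsilon/4$. That part is $3\varepsilon/4$-close to the whole hull. ∎

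Part (i) shows that the cost of a single split can be much more than logarithmic.

**Corollary 4.6.** *There is an admissible $v$ with the following property. With equal weights, the split hull $C$ of*

$$K=\{(s,y,x_0)\mid(x_0,\ s+y,\ s-y)\in V^{(3)},\ x_0\le2s\}$$

*satisfies $\sigma_v(C,\varepsilon)\ge\varepsilon^{-1/10}$ for arbitrarily small values of $\varepsilon$.*

*Proof.* The sides are $\{0\}$ and $B=\{(y,x_0)\mid|y|\le1,\ f(y)\le x_0\le2\}$, where $f(y)=M(1+y,1-y)\in[1,2]$.

Let $v_0(t)=\int_0^te^{2\sqrt u}\,du$, whose risk tolerance is $\sqrt t$. Let $\mathcal U$ be a small open ball around $0$ in the Banach space of $C^4$ functions supported in $[1/4,1/2]$. For $\varphi\in\mathcal U$, the risk tolerance of $v_0+\varphi$ is a $C^2$-small perturbation of $\sqrt t$ on that interval. Hence $v_0+\varphi$ is admissible with $\kappa\le3/4$.

Write $f_\varphi$ and $B_\varphi$ for the corresponding objects. The functions $f_\varphi$ are uniformly Lipschitz, and

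$$v_0(f_\varphi(y))-v_0(f_{\tilde\varphi}(y))=\tfrac12(\varphi-\tilde\varphi)(1-|y|).$$

So the Hausdorff distance between $B_\varphi$ and $B_{\tilde\varphi}$ is at least a constant times $\|\varphi-\tilde\varphi\|_\infty$.

We use the following case of Averkov et al. (2018, Theorem 1). Among $2^N$ polygons in a fixed disk with pairwise Hausdorff distances at least $\varepsilon\in(0,1)$, some polygon has no linear formulation of size below $c\sqrt{N/\log(2N/\varepsilon)}$, where $c>0$ depends only on the disk.

Let $\mathcal F_n$ consist of those $\varphi\in\mathcal U$ with $\sigma_{\rm lin}(B_\varphi,\varepsilon)\le\varepsilon^{-1/9}$ for all $\varepsilon<1/n$. Suppose that $\mathcal F_n$ is dense in some ball. Add to the center of that ball all subset sums of $N$ disjoint bumps, each of width of order $1/N$ and height a small constant times $N^{-4}$. These functions stay in the ball.

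By density, $\mathcal F_n$ contains $2^N$ functions whose sets $B_\varphi$ are pairwise $3\varepsilon$ apart, with $\varepsilon$ of order $N^{-4}$. Their approximating polygons are pairwise $\varepsilon$ apart and have formulations of size $O(N^{4/9})$. For large $N$ this contradicts the cited bound.

Thus every $\mathcal F_n$ is nowhere dense, and by Baire's theorem some $\varphi\in\mathcal U$ lies in none of them. Apply Theorem 4.5(i) to $v_0+\varphi$ with $\delta=1/20$, and note that $19/180>1/10$. ∎

## 5 Conclusions

For nowhere conic generators and compact sides, a split hull can be described by constraints of the original type exactly when the difference of the two support functions is piecewise linear. For a log-exponential epigraph with distinct, affinely spanning vectors $a_j$, no split that cuts anything off has a representable hull. For one-point sides and $\kappa<1$, linear inequalities are essentially as efficient as $V$-constraints, which supports the use of linear disjunctive cuts in that setting.

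We have not proved an upper bound matching Theorem 4.2. We also do not know whether a conversion like that of Theorem 4.5 exists when neither side is a point.

## A Deferred Proofs and Auxiliary Lemmas

*Proof of Lemma 4.1.* Whenever a vector $e_i$ below is zero, we set $\ell_i=0$.

For the half-line, take $e_1=x_1=\max X$ and $\ell_1(d)=d/e_1$. Properties (a) and (c) are clear, and (b) follows from $(a+b)/2\ge|b-a|/2$.

In the second case, the maps $(u,y)\mapsto(u-u_0,e^{-u_0}y)$ preserve $G$, so we may assume that $u$ ranges over $[0,U]$ on $X$. In the coordinates $(u,z)$ with $z=y-1-u$, the set $G$ is $\{z\ge\phi(u)\}$, where $\phi(u)=e^u-1-u$. Let $H=\max_Xz$, $e_1=(U,0)$ and $e_2=(0,H)$. Let $\ell_1,\ell_2$ be the corresponding coordinate functionals. Then (a) holds.

Two convexity properties hold on $[0,\infty)$. The function $x\mapsto\phi(\sqrt x)=\sum_{k\ge2}x^{k/2}/k!$ is convex. The function $\sqrt\phi$ is also convex, because $2\phi\phi''-\phi'^2$ vanishes at $0$ and has derivative $2\phi\phi'''\ge0$.

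Let $(\bar u,\bar z)$ be the midpoint of $a=(u_a,z_a)$ and $b=(u_b,z_b)$, and let $d=|u_a-u_b|$. The first property gives

$$\bar z\ge\phi\big(\sqrt{\bar u^2+d^2/4}\big)\ge\phi\big(\bar u+d^2/(8U)\big).$$

Since $\bar u\ge d/2$ and $\phi$ increases on $[0,\infty)$, this proves (b) for $e_1$. The second property gives

$$\bar z-\phi(\bar u)\ge\tfrac14(\sqrt{z_a}-\sqrt{z_b})^2\ge(z_a-z_b)^2/(16H),$$

which proves (b) for $e_2$.

For (c) with $i=1$, apply (b) with $u_a=0$ and $u_b=U$. For $i=2$, take $u_a=0$ and $z_b=H$. Then $\phi(\bar u)\le H/4$ and $\bar z\ge H/2$, so the midpoint is suitable. ∎

*Proof of Corollary 4.3.* If $\alpha_j+a_j^\top d=\gamma$ for all $j$, then the epigraph is invariant under translation along $(1,d,\gamma)$. This gives (i).

Put $F_\ell=F(\ell,\cdot)$ and $\Omega=\operatorname{int}\operatorname{conv}\{a_j\}$. The gradient and Hessian of $F_\ell$ at $y$ are the mean and covariance of the $a_j$ under the distribution proportional to $p_j\exp(\alpha_j\ell+a_j^\top y+b_j)$. As usual for exponential families, $\nabla F_\ell$ is a diffeomorphism onto $\Omega$.

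Hence $h_\ell(u,-1)=F_\ell^*(u)$ is smooth on $\Omega$. Its Hessian is $\Sigma_\ell(u)^{-1}$, where $\Sigma_\ell(u)$ is the covariance of the distribution with mean $u$. By homogeneity, $h_\ell$ is smooth near $(u,-1)$. The rank of $\nabla^2g(u,-1)$ is at least that of $\Sigma_1^{-1}-\Sigma_0^{-1}$, which equals the rank of $\Sigma_1-\Sigma_0$.

(ii) If $\Sigma_1=\Sigma_0$ throughout $\Omega$, then $F_1^*-F_0^*$ is affine there. Thus $F_1(y)=F_0(y-d)+\gamma$ for some $d$ and $\gamma$. The functions $e^{a_j^\top y}$ are linearly independent, so $\alpha_j+a_j^\top d=\gamma$ for all $j$. Outside case (i), Theorem 4.2 therefore applies with $\rho\ge1$. Its unbounded lower bound also excludes an exact formulation.

(iii) Choose $\bar y$ and number the points so that $a_1^\top\bar y>\dots>a_m^\top\bar y$. Subtracting an affine function of $a_j$ from $\alpha_j$ only translates $K_1$. We may thus assume that $\alpha_1=\dots=\alpha_{n+1}=0$. General position then gives $\alpha_{n+2}\ne0$.

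Let $q$ be the distribution for $F_0$ at $T\bar y$, and let $u$ be its mean. Then $q_{j+1}/q_j\to0$ as $T\to\infty$. We seek the distribution for $F_1$ with the same mean in the form $q'_j=q_je^{\alpha_j+\omega(a_j)}$, with $\omega$ affine.

Let $\beta_1,\dots,\beta_{n+1}$ be the barycentric coordinates with respect to $a_1,\dots,a_{n+1}$. The required condition $\sum_j(q_j'-q_j)(1,a_j)=0$ reads

$$e^{\omega(a_i)}-1+\sum_{j>n+1}\frac{q_j}{q_i}\,\beta_i(a_j)\big(e^{\alpha_j+\omega(a_j)}-1\big)=0,\qquad i=1,\dots,n+1.$$

The ratios $q_j/q_i$ tend to zero. The implicit function theorem therefore gives a solution $\omega$ that tends to $0$.

It follows that $(q'-q)/q_{n+2}$ converges to an affine dependence $\gamma$ of $a_1,\dots,a_{n+2}$, with $\gamma_{n+2}=e^{\alpha_{n+2}}-1\ne0$. By general position, this dependence is unique up to scale and has no zero entry. Consequently,

$$\big(\Sigma_1(u)-\Sigma_0(u)\big)/q_{n+2}\ \longrightarrow\ \sum_{j\le n+2}\gamma_ja_ja_j^\top .$$

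If the limit matrix annihilates $y$, then $(\gamma_ja_j^\top y)_j$ is also an affine dependence. So $a_j^\top y$ is constant for $j\le n+2$, and $y=0$. Hence $\Sigma_1(u)-\Sigma_0(u)$ has rank $n$ for large $T$, and Theorem 4.2 applies. ∎

The proof of Lemma 4.4 uses two auxiliary statements.

**Lemma A.1.** *Let $A$ be a nonempty compact convex set in a plane, $o'$ a point of that plane, $0<\mu\le1/2$, and $J\ge1$ an integer. Put $A^*=\operatorname{conv}\big(\{o'\}\cup(o'+(A-o')/\mu)\big)$. There is a polygon $P$ with at most $8J+1$ vertices such that $o'\in P\subset A^*$ and*

$$A\subset P\cup\big(o'+4\mu^J(A-A)\big).$$

*Proof.* Let $o'=0$. If $A$ is a point or a segment, take $P=\operatorname{conv}(\{0\}\cup A)$.

Otherwise choose a norm whose unit ball is a parallelogram $T$ with $T/2\subset A-A\subset T$. Let $\varrho=\max_{x\in A}\|x\|$. For $j=0,\dots,J-1$, the set $A^*\cap\{\|x\|=\varrho\mu^j\}$ is a union of at most four segments. Let $P$ be the convex hull of $0$ and all these segments.

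Take $x\in A$. If $\varrho\mu^{j+1}\le\|x\|\le\varrho\mu^j$ for some $j<J$, then the segment $[x,x/\mu]\subset A^*$ meets the $j$-th of these sets. Hence $x\in P$.

If $\|x\|<\varrho\mu^J$, then $\varrho\le\|x\|+1\le\varrho/2+1$. So $\varrho\le2$, and $x\in2\mu^JT\subset4\mu^J(A-A)$. ∎

**Lemma A.2.** *Let $\kappa,\lambda,\mu,J$ be as in Lemma 4.4, and let $o\in\mathcal E$. Let $Y\subset\mathcal E$ be a nonempty compact convex set on which $t$ is constant, and put $A=o+\lambda(Y-o)$. There is a polygon $P\subset\mathcal E$ with at most $8J+2$ vertices such that $A\subset P+4\mu^J(A-A)$.*

*Proof.* In this proof only, extend $v$ to negative arguments by its tangent line at $0$. Note that $\lambda/\mu=(1-\kappa)\lambda^\kappa$.

We first show that, for $a\ge0$ and $b\ge\lambda a$,

$$\frac{v'(a+y)}{v'(a)}\ \ge\ \frac{v'(b+\lambda y/\mu)}{v'(b)}\qquad(y\ge0),\tag{11}$$

and that the reverse inequality holds for $-a\le y<0$.

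For $u>0$ we have $b+\lambda u/\mu\ge\lambda(a+u)$. By (6), $\tau(b+\lambda u/\mu)\ge(\lambda/\mu)\tau(a+u)$. Integrating $(\ln v')'=1/\tau$ gives (11).

For $y<0$, put $b'=\max\{0,b+\lambda y/\mu\}$. The mean of $(b/u)^\kappa$ over $[b',b]$ is at most its mean over $[0,b]$, which is $1/(1-\kappa)$. Using (6) twice, we obtain

$$\int_{b'}^b\frac{du}{\tau(u)}\le\frac{b-b'}{(1-\kappa)\tau(b)}\le\frac{\lambda^\kappa|y|}{\tau(b)}\le\frac{|y|}{\tau(a)}\le\int_{a+y}^a\frac{du}{\tau(u)}.$$

This is the reverse inequality.

Now let $o=(w_0,t_0,\zeta_0)$, and let $t=t_1$ on $Y$. The set $A$ lies in the plane $t=t_2:=(1-\lambda)t_0+\lambda t_1$. Let $I$ be the range of $w$ on $A$, and define

$$f(w)=\frac{v(w)-v(t_2)}{v'(t_2)}\quad(w\in\mathbb R),\qquad \hat f(w)=(1-\lambda)\zeta_0+\lambda E\Big(\frac{w-(1-\lambda)w_0}\lambda,\,t_1\Big)\quad(w\in I).$$

The set $A$ lies above the graph of $\hat f$. By convexity of $E$, $\hat f\ge f$ on $I$.

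Let $b$ minimize $\hat f-f$ on $I$, and write $b=(1-\lambda)w_0+\lambda a$. Then $a\ge0$ and $b\ge\lambda a$. Suppose that $b+x\in I$ with $x>0$. Minimality gives $\hat f'(b)\ge f'(b)>0$, so (11) with $y=x/\lambda$ yields

$$\hat f'(b+x)\ge f'(b+x/\mu).$$

For $x<0$, both derivative comparisons are reversed. Integrating, and using $\hat f(b)\ge f(b)$, we get

$$\hat f(b+x)-f(b)\ \ge\ \mu\big(f(b+x/\mu)-f(b)\big)\qquad(b+x\in I).$$

Put $o'=(b,t_2,f(b))\in\mathcal E$. The last inequality says that $o'+(A-o')/\mu$ lies above the graph of $f$. So does the polygon of Lemma A.1, since $f$ is convex. Intersect that polygon with $\{w\ge0\}$. This adds at most one vertex, removes neither $o'$ nor any point of $A$, and gives a subset of $\mathcal E$. ∎

*Proof of Lemma 4.4.* Write $t(x)$ for the $t$-coordinate of $x$. Let $\Delta=\max_{x\in X}|t(x)-t(o)|$, attained at $x^*$. If $\Delta=0$, apply Lemma A.2 to $Y=X$ and note that $o+\lambda^2(X-o)\subset o+\lambda(X-o)$.

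Otherwise, apply Lemma A.2 to each nonempty slice

$$Y=X\cap\{t=t(o)\pm\lambda^j\Delta\},\qquad j=1,\dots,J.$$

Let $P$ be the convex hull of $o$ and the resulting polygons. It has at most $2J(8J+2)+1\le21J^2$ vertices. The convex set $W=P+4\mu^J(X-X)$ contains $o$ and each of the sets $o+\lambda(Y-o)$.

Let $x\in X$ satisfy $|t(x)-t(o)|\ge\lambda^J\Delta$. Then $o+\beta(x-o)$ lies in one of the slices for some $\beta\in[\lambda,1]$. Hence $o+\lambda\beta(x-o)\in W$, and by convexity $o+\lambda^2(x-o)\in W$.

For any other $x\in X$, put $x'=x+2\lambda^J(x^*-x)$. Since $\lambda\le\mu\le1/2$, we have $x'\in X$. Also $|t(x')-t(o)|\ge\lambda^J\Delta$. The previous case applied to $x'$ gives

$$o+\lambda^2(x-o)\in W+2\lambda^J(X-X)\subset P+6\mu^J(X-X).\qquad∎$$
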